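\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\CRPS}{CRPS}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Missing Forecasts:\\ Minimax CRPS Regret Against Masked Mixtures of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaWeather mixes $N$ probabilistic forecasts online and, for outcomes in $[0,1]$, bounds its CRPS regret against the best static mixture by $\frac{N-1}{2}\ln T+O_N(1)$. The bound assumes that every forecast is delivered, whereas the benchmark in its experiments masks the missing forecasts and renormalises the other weights. We study the adversarial regret against this masked benchmark when at most $k$ forecasts are missing per round. For $T\ge N^2$ the minimax regret is $\frac{N-1}{4}\ln\frac{T}{N^2}+\frac{3k}{4}\ln N+O(N)$, with an absolute implied constant. For $(k+1)\ln N\ll T\ll N^2$ it is asymptotic to $\frac k4\ln\frac{N^2T}{k}+\frac12\sqrt{T\ln(N^2/T)}$. One aggregator, run with exact integration, attains both values without knowing $k$ or $T$. In contrast, AdaWeather's uniform-prior aggregator, applied to masked mixtures, has worst-case regret $\frac{(k+1)(2N-k-2)}{4}\ln T+O_N(1)$. Its published coefficient is therefore exact when nothing is missing. Under arbitrary masks its coefficient is $N$ times the optimal one.
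\end{abstract}

\section{Introduction}

Many numerical and learned systems now issue probabilistic forecasts of the same weather variable, and a weighted mixture is often more accurate than any of them. Dhanuka et al.~\cite{ada} learn such mixtures online with an aggregator called VT-MOS. For $N$ experts, $T$ rounds and outcomes in $[a,b]$, they prove that its regret against the best static mixture, under the continuous ranked probability score (CRPS), is at most $\frac{(b-a)(N-1)}{2}\ln T$ plus a term independent of $T$.

That analysis assumes that all $N$ forecasts arrive in every round. Forecast archives have gaps, and the best-in-hindsight benchmark of \cite[Appendix C.2]{ada} handles them by \emph{masking}: absent experts receive weight zero and the other weights are rescaled to sum to one. The experiments there compare the regret against this masked benchmark with the logarithmic bound.

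Masking changes the problem, because a weight that is negligible in one round can decide the forecast in another. The weights $(1,\kappa,\kappa^2,\dots)$ with $\kappa\to0$, for example, encode a fallback order among the experts. The loss is no longer quadratic, or even convex, in the weights. The standard guarantees for renormalised mixtures \cite{fssw,devaine} discount each round by the comparator's available weight, so they say little about such comparators. We ask how small the undiscounted regret can be, and how far VT-MOS is from that limit.

\medskip\noindent\textbf{Key Contributions} (for $[a,b]=[0,1]$ and at most $k$ missing forecasts per round):
\begin{enumerate}
\item \textbf{Minimax lower bounds:} We construct sequences, in which each of $k$ experts has a single outage, that force the minimax regret up to an additive $O(N)$ when $T\ge N^2$, and up to a factor $1+o(1)$ when $(k+1)\ln N\ll T\ll N^2$. Under arbitrary masks and for $T\ge N^2$, the value is $\frac{N-1}{4}\ln(NT)+O(N)$. Without masks it is $\frac{N-1}{4}\ln(T/N^2)+O(N)$.
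\item \textbf{A matching aggregator:} Changing only the prior of VT-MOS attains both lower bounds, without knowledge of $k$ or $T$. As in the analysis of \cite{ada}, the integrals are assumed exact.
\item \textbf{The exact coefficient of VT-MOS:} With its uniform prior, VT-MOS applied to masked mixtures has worst-case coefficient $\frac12\sum_{i=1}^{k+1}(N-i)$ in front of $\ln T$. Hence the coefficient in \cite{ada} cannot be lowered for that algorithm, and for $N\ge3$ it is exceeded once a single forecast may be missing.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} defines the game. Section~\ref{sec:method} describes the prior and the hard sequence, and Section~\ref{sec:theory} states the results with proof sketches. The appendices contain the full proofs.

\section{Related Work}\label{sec:related}

\paragraph{Aggregation under CRPS:}
V'yugin and Trunov \cite{vt} proved that CRPS is mixable and applied Vovk's aggregating algorithm \cite{vovk90} to it. They allow experts to abstain, but compete with single experts only. VT-MOS \cite{ada} extends their rule to a continuum of mixtures, following Freund \cite{freund}. The discussion in \cite{ada} notes a factor of two between its coefficient and Freund's in the two-expert case, and traces it to optimal mixtures on the boundary of the simplex. Theorem~\ref{thm:vtmos} shows that the algorithm does incur this factor.

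\paragraph{Square-loss regression:}
For online linear regression with outcomes in $[0,1]$, the optimal cost of $\frac14\ln T$ per parameter is classical \cite{vovk01,aw}, and we claim no novelty for that coefficient. Gaillard et al.~\cite{gghs} give a non-asymptotic lower bound, which loses a term of order $\ln\ln T$ per parameter. The change of regime at $N\approx\sqrt T$ is known from convex aggregation \cite{tsybakov}. Gerchinovitz and Yu \cite{gy} establish it online for $\ell^1$-balls, up to logarithmic factors, using Maurey's sampling argument. These works treat linear comparators, which corresponds to $k=0$.

\paragraph{Sleeping experts:}
Renormalised mixtures were introduced by Freund et al.~\cite{fssw} and applied to electricity forecasting by Devaine et al.~\cite{devaine}, with the discounted regret described above. Undiscounted regret has been studied against the best \emph{ranking} of the experts under linear losses. Its order is $\sqrt{TN\ln N}$ in general \cite{kleinberg}, and $\sqrt{kT\ln N}$ when $k$ experts retire in an unknown order \cite{dying}. The first stage of our construction follows \cite{dying} in repeatedly removing the current leader. Rankings are limits of masked mixtures, but they have no continuous parameters. We know of no earlier sharp bound for undiscounted regret against masked mixtures.

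\paragraph{Techniques:}
Bounding regret below by mutual information, and information by the accuracy of an estimator, comes from universal coding \cite{rissanen,ho}. Our upper bounds use the standard comparison of exponential weights with a randomly perturbed comparator (see, e.g., \cite{gerch}), a Poisson version of Maurey's argument, and the shrunken simplex of Blum and Kalai \cite{bk}.

\section{Problem Formulation}\label{sec:form}

\subsection{Preliminaries}

\paragraph{Forecasts and observations.}
Fix $N\ge2$ and $0\le k\le N-1$. In round $t$, Nature reveals a set $A_t\subseteq[N]$ with $|A_t|\ge N-k$, and a CDF $F_{j,t}$ on $[a,b]$ for each $j\in A_t$. The learner outputs a CDF $\hat F_t$ and then observes $y_t\in[a,b]$.

\paragraph{Loss.}
The loss is $\CRPS(F,y)=\int_a^b(F(z)-\1\{z\ge y\})^2\,dz$. We take $[a,b]=[0,1]$ throughout. For a general interval, every regret bound is multiplied by $b-a$.

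\paragraph{Masked mixtures.}
For $w\in\R_{\ge0}^N$ write $w(A)=\sum_{j\in A}w_j$, and define
\[
F_t^{(w)}=\frac{1}{w(A_t)}\sum_{j\in A_t}w_jF_{j,t},\qquad
\ell_t(w)=\CRPS(F^{(w)}_t,y_t),\qquad L(w)=\sum_{t=1}^T\ell_t(w).
\]
If $w(A_t)=0$ we use equal weights on $A_t$. Then $L(w+\kappa\1)\to L(w)$ as $\kappa\downarrow0$, so $\inf_wL(w)$ may be taken over positive vectors. Rescaling $w$ has no effect, and we identify proportional vectors. We write $W_i=\sum_{j\ge i}w_j$ and $\ln_+x=\max(\ln x,0)$. Terms of the form $k\ln(x/k)$ are zero when $k=0$. The letter $C$ denotes an absolute constant that may change between lines.

\subsection{Aggregation algorithms}

Let $\pi$ be a probability measure on weight vectors, and let $\pi_t$ be the probability measure with $d\pi_t\propto\exp(-2\sum_{s<t}\ell_s)\,d\pi$. The \emph{aggregator with prior $\pi$} outputs
\begin{equation}\label{eq:agg}
\hat F_t(z)=\frac12-\frac14\ln\frac{\int\exp\big(-2F_t^{(w)}(z)^2\big)\,d\pi_t(w)}{\int\exp\big(-2(1-F_t^{(w)}(z))^2\big)\,d\pi_t(w)}.
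\end{equation}
For the uniform prior on the simplex and $k=0$, this is VT-MOS with exact integration. The pseudocode in \cite{ada} does not cover missing forecasts. For $k>0$ we use the name VT-MOS for \eqref{eq:agg} with the uniform prior, which masks the mixtures in the same way as the benchmark.

We use the mixability theorem \cite[Theorem 2]{ada}, which extends \cite[Theorem 2]{vt}. Applied to the law of the masked weights under $\pi_t$, it states that \eqref{eq:agg} is a CDF and that $\CRPS(\hat F_t,y_t)\le-\frac12\ln\int e^{-2\ell_t}d\pi_t$ for every $y_t$. These bounds telescope, so $\hat L=\sum_t\CRPS(\hat F_t,y_t)$ is at most $-\frac12\ln\int e^{-2L}d\pi$. By Jensen's inequality,
\begin{equation}\label{eq:pac}
\hat L\le\E_{w\sim Q}L(w)+\tfrac12\ln K\qquad\text{for every probability measure }Q\le K\pi.
\end{equation}

\subsection{Problem statement}

The regret is $\Reg_T=\hat L-\inf_wL(w)$. We seek the minimax value
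\[
V(N,k,T)=\inf_{\text{algorithms}}\ \sup_{\text{masks, forecasts, outcomes}}\Reg_T,
\]
where the algorithm may know $N$, $k$ and $T$ and may output any CDF. A sequence can be \emph{padded} with rounds in which all experts predict the outcome exactly. Hence $V$ is nonnegative and nondecreasing in $T$.

\section{Method}\label{sec:method}

\subsection{The ladder prior}

When at most $k$ experts are missing, all weights below the $k$ largest matter only on a common additive scale. The $k$ largest matter on a multiplicative scale. The following prior reflects this.

\begin{algorithm}[h]
\caption{Sampling from the ladder prior}
\begin{algorithmic}[1]
\State Draw $(k',n')$ uniformly from the integer pairs with $k'\ge0$, $n'\ge1$ and $k'+n'\le N$.
\State \textbf{Bulk:} draw $n'$ independent $\mathrm{Exp}(1)$ weights.
\State \textbf{Ladder:} $k'$ times, append the current largest weight multiplied by $e^{X}$, where $X$ is a fresh exponential variable of mean $2$.
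\State Append $N-k'-n'$ zeros, permute uniformly at random, and normalise.
\end{algorithmic}
\end{algorithm}

The \emph{ladder aggregator} is \eqref{eq:agg} with this prior. It depends on neither $k$ nor $T$.

\subsection{A hard sequence}\label{sec:hard}

\paragraph{Rounds and blocks.}
For $x\in[-1,1]$ let $B_x$ be the CDF equal to $(1+x)/2$ on $[0,1)$. The outcomes are $y_t=(1-\omega_t)/2$ with $\omega_t=\pm1$, so $\CRPS(B_x,y_t)=(x-\omega_t)^2/4$. Nature draws a hidden vector $w$. In round $t$, expert $j$ forecasts $B_{\alpha_t\xi_{j,t}}$, where $\xi_{j,t}=\pm1$ and $\alpha_t\in(0,1]$ is the \emph{amplitude}. Then $F_t^{(w)}=B_{f_t}$ for some $|f_t|\le\alpha_t$. Given $w$, the past and the current forecasts, $\omega_t$ is drawn with mean $f_t$.

A \emph{block} is a run of rounds with a fixed available set, partitioned into groups. In each round, every group receives a fresh fair sign, which its members share. A \emph{ramp} of length $m$ is a block whose $r$th round has squared amplitude $r/(m+1)$.

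\paragraph{The hidden weights.}
Put $n=N-k$. Independently draw a uniform ordered tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of distinct experts, variables $u_1,\dots,u_k$ uniform on $[3/4,1]$, and a uniform probability vector $v$ with $n$ entries. Set $w_{\sigma_i}=u_i\prod_{l<i}(1-u_l)$. The other experts, in order of their labels, share the remaining mass in the proportions $v$. We identify $w$ with $(\sigma,u,v)$. Within $A^i=[N]\setminus\{\sigma_1,\dots,\sigma_{i-1}\}$, expert $\sigma_i$ holds the share $u_i$ of the weight.

\paragraph{The three stages.}
Fix integers $m\ge64\ln N$ and $M\ge1$.
\begin{enumerate}
\item[I.] \emph{Departures.} For $i=1,\dots,k$, play a block of length $m$ on $A^i$, with singleton groups and constant amplitude $\alpha=\sqrt{64(\ln N)/m}$. Then announce $\sigma_i$.
\item[II.] \emph{Bulk.} Play a ramp of length $M$ on $A^{k+1}$, with singleton groups. Then announce $v$.
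\item[III.] \emph{Returns.} For $i=k,\dots,1$, play a ramp of length $m$ on $A^i$, with the two groups $\{\sigma_i\}$ and $A^{i+1}$. Then announce $u_i$.
\end{enumerate}
The announcements can only help the learner. The sequence does not depend on the learner's predictions.

\section{Theoretical Analysis}\label{sec:theory}

We first state the minimax theorems and the lemmas behind their lower and upper halves. We then turn to VT-MOS.

\subsection{Minimax regret}

\begin{theorem}[Long horizons]\label{thm:long}
There is an absolute constant $C$ such that, for all $N\ge2$, $0\le k\le N-1$ and $T\ge N^2$,
\[
\left|\,V(N,k,T)-\frac{N-1}{4}\ln\frac{T}{N^2}-\frac{3k}{4}\ln N\,\right|\le CN.
\]
The ladder aggregator attains the upper bound.
\end{theorem}

\begin{theorem}[Short horizons]\label{thm:short}
Let $\Phi=\Phi_1+\Phi_2$, where
\[
\Phi_1=\frac k4\ln\frac{N^2T}{k},\qquad \Phi_2=\frac12\sqrt{T\ln\frac{N^2}{T}}.
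\]
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $N\ge2$, $0\le k\le N-1$ and $C_\varepsilon(k+1)\ln N\le T\le N^2$,
\[
|V(N,k,T)-\Phi|\le\varepsilon\Phi+C_\varepsilon\sqrt T.
\]
The ladder aggregator attains the upper bound. In particular, $V/\Phi\to1$ whenever $T/((k+1)\ln N)\to\infty$ and $T/N^2\to0$.
\end{theorem}

In Theorem~\ref{thm:long}, the term in $k$ exceeds the error once $k\gg N/\ln N$. At $T=N^3$, for instance, arbitrary masks multiply the minimax regret by $4+o(1)$ as $N\to\infty$. At $T=N^{3/2}$, Theorem~\ref{thm:short} shows that they raise its order from $N^{3/4}\sqrt{\ln N}$ to $N\ln N$. At the horizons below the range of Theorem~\ref{thm:short}, the regret is linear in $T$.

\begin{proposition}\label{prop:linear}
For all $N\ge2$, $0\le k\le N-1$ and $T\ge1$, we have $V(N,k,T)\ge\frac14\min\{T,\frac14(k+1)\log_2N\}$.
\end{proposition}

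\subsection{Lower bounds}

In the sequence of Section~\ref{sec:hard}, let $\cG_t$ be everything revealed or announced before the prediction in round $t$. Define
\[
\Delta_t=\E\big[\CRPS(\hat F_t,y_t)-\ell_t(w)\big],\qquad I_t=I(w;\omega_t\mid\cG_t).
\]
Here $I$ is mutual information in nats, and $h$ will denote differential entropy \cite{ct}. Both lemmas below hold for every learner.

\begin{lemma}[Regret and information]\label{lem:info}
In every round, $\Delta_t\ge\frac12(1-\alpha_t^2)I_t$ and $I_t\le\alpha_t^2$.
\end{lemma}

\begin{lemma}[Ramps]\label{lem:ramp}
Let $\cG$ be the history at the start of a ramp of length $m$, whose groups $0,1,\dots,d$ are determined by $\cG$. Let $q\in[0,1]^d$ list the shares of groups $1,\dots,d$ in the available weight, and suppose that $h(q\mid\cG)$ is finite. Then, summing over the ramp,
\[
\sum_t\Delta_t\ge\frac12h(q\mid\cG)+\frac d4(\ln m-6).
\]
\end{lemma}

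\paragraph{Proof sketch.}
At small amplitude, each nat that the learner acquires about $w$ costs almost $\frac12$ in regret. Large amplitudes deliver more information, but at a lower price per nat. A ramp delivers almost all of its information while the amplitude is still small, and so loses only a constant per parameter.

Stage I charges $\frac12\ln N$ for the identity of each departing expert. Stage II charges $\frac14\ln(T/N^2)$ for each bulk weight, and Stage III charges $\frac14\ln(T/N)$ for each $u_i$. A departing expert thus costs $\frac34\ln N$ more than a bulk expert. Whatever Stage I leaks about $(u,v)$ is paid for in Stage I, so the leaked entropy cancels in the sum. Appendix~\ref{app:lower} gives the proofs.

\subsection{Upper bounds}

\begin{lemma}[Unbiased perturbations]\label{lem:pert}
Let $w,w'\in\R_{\ge0}^N$, and let $Z$ be a random variable in $[z_0,z_1]\subset[0,\infty)$. If $(w+z_0w')(A_t)\ge\gamma>0$, then
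\[
\E\,\ell_t(w+Zw')\le\ell_t\big(w+(\E Z)w'\big)+3\Var(Z)\,w'(A_t)^2/\gamma^2.
\]
\end{lemma}

\begin{lemma}[Regret against one vector]\label{lem:oracle}
Let $T\ge\max(k,1)$, and let $w$ have exactly $k+n$ positive entries, where $n\ge1$. On every sequence with at most $k$ forecasts missing per round, the ladder aggregator satisfies
\[
\hat L-L(w)\le\frac k4\ln\frac{N^2T}{k}+\frac{n-1}{4}\ln_+\frac{T}{n^2}+\frac n2\ln\frac Nn+\ln N+C(k+n).
\]
\end{lemma}

\paragraph{Proof sketch.}
We apply \eqref{eq:pac} with $Q$ the law of a random perturbation of $w$. Bulk weights are perturbed additively, and the $k$ largest weights multiplicatively. Where the sorted weights drop steeply, we rescale everything below the drop by one common factor. The steeper the drop, the more this factor may vary, which offsets the smaller prior density there. Appendix~\ref{app:upper} gives the proofs.

\medskip
If no bound on the number of missing forecasts is wanted, a familiar prior suffices.

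\begin{corollary}\label{cor:dir}
For $T\ge N$ and arbitrary nonempty sets $A_t$, the aggregator with the symmetric Dirichlet prior of parameter $1/(2N)$ has regret at most $\frac{N-1}{4}\ln(NT)+CN$. For $T\ge N^2$ this is minimax up to $O(N)$.
\end{corollary}

\subsection{Worst-case regret of VT-MOS}

\begin{theorem}[Uniform prior]\label{thm:vtmos}
Let $D=\sum_{i=1}^{k+1}(N-i)=\frac12(k+1)(2N-k-2)$. For $T\ge N$, the worst-case regret of VT-MOS over sequences with at most $k$ forecasts missing per round satisfies
\[
\frac D2\ln\frac{T}{15N^2}\ \le\ \sup\Reg_T\ \le\ \frac D2\ln(2N^2T)+2.
\]
\end{theorem}

For fixed $N$ and $T\to\infty$, the ratio of this regret to the minimax regret tends to $2$ when $k=0$, and to $N$ when $k=N-1$.

\paragraph{Proof sketch.}
To imitate the ranking $1,2,\dots,N$, the experts after $i$ must together weigh at most about $1/T$ times as much as expert $i$. Under the uniform prior, these events are independent, with probabilities about $T^{-(N-i)}$. Masks make the first $k+1$ of them relevant. For the lower bound we also check that the mixability inequality is nearly an equality on our sequence. Appendix~\ref{app:vtmos} gives the proof.

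\section{Conclusion}

Missing forecasts leave the optimal coefficient of $\ln T$ at $(N-1)/4$ for fixed $N$, but they change the dependence on $N$. They affect the uniform prior much more, and a different prior removes the excess.

Our results do not give the leading constant of $V$ in two windows: $T\asymp(k+1)\ln N$, and $T\asymp N^2$ with $k=O(N/\ln N)$. The hard sequences use two-point forecasts, so the constants are worst-case ones and need not describe weather data. Finally, the upper bounds assume exact integration and immediate feedback. We make no claim of computational efficiency, and the related ranking problem is believed to be hard \cite{ks}.

\appendix

\section{Proof of the Lower Bounds}\label{app:lower}

We deduce the theorems from Lemmas~\ref{lem:info} and~\ref{lem:ramp}, and prove the lemmas afterwards. The expected regret of any learner on the random sequence is at least $\sum_t\Delta_t$, so it suffices to bound this sum. Entropies of $v$ refer to its first $n-1$ coordinates.

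\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:long}]
\emph{Stage I.} In block $i$, put $S_j=\sum_t\xi_{j,t}\omega_t$ for $j\in A^i$. Given $w$, this is a sum of $m$ independent signs of mean $\alpha w_j/w(A^i)$. That mean is at least $3\alpha/4$ for $j=\sigma_i$, and at most $\alpha/4$ otherwise. By Hoeffding's inequality, each $S_j$ falls on the wrong side of $m\alpha/2$ with probability at most $e^{-m\alpha^2/32}=N^{-2}$. The block therefore identifies $\sigma_i$ with error probability at most $1/N$. By Fano's inequality, the announcement of $\sigma_i$ carries at most $\ln2+(\ln N)/N\le2$ nats.

Let $\cH$ be the history after Stage I, which includes $\sigma$. The signs $\xi_{j,t}$ are independent of $w$ given the past, and the masks are determined by earlier announcements. The chain rule gives
\[
\sum_{\text{Stage I}}I_t+2k\ \ge\ I(w;\cH)=\ln\frac{N!}{n!}+h(u,v)-h(u,v\mid\cH).
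\]
In particular, the conditional entropy is finite. By Lemma~\ref{lem:info}, $\Delta_t\ge\frac12I_t-\frac12\alpha^4$ in this stage. Also $N!/n!=k!\binom Nk\ge(N/e)^k$. Hence
\begin{equation}\label{eq:stage1}
\sum_{\text{Stage I}}\Delta_t\ge\frac k2\ln N+\frac12h(u,v)-\frac12h(u,v\mid\cH)-Ck\Big(1+\frac{\ln^2N}{m}\Big).
\end{equation}

\emph{Stages II and III.} Apply Lemma~\ref{lem:ramp} to Stage II with $d=n-1$. Its entropy term is $h(v\mid\cH)$. Next apply it to block $i$ of Stage III with $d=1$ and $q=u_i$. Given $\cH$, $v$ and $u_{i+1},\dots,u_k$, the rounds played between Stage I and this block are independent of $u_i$. The entropy term is therefore $h(u_i\mid\cH,v,u_{i+1},\dots,u_k)$. By the chain rule,
\begin{equation}\label{eq:stage23}
\sum_{\text{Stages II, III}}\Delta_t\ge\frac12h(u,v\mid\cH)+\frac{n-1}{4}(\ln M-6)+\frac k4(\ln m-6).
\end{equation}

\emph{Conclusion.} Take $m=\lfloor T/(4N)\rfloor$ and $M=T-2km\ge T/2$. Since $N\le\sqrt T$, there is an absolute constant $T_0$ such that $m\ge64\ln^2T\ge64\ln N$ whenever $T\ge T_0$. In that case the construction is valid, and the last term of \eqref{eq:stage1} is $O(k)$. We have $h(u,v)=-k\ln4-\ln(n-1)!$ and $(n-1)!\le N^{n-1}$. Adding \eqref{eq:stage1} and \eqref{eq:stage23} gives
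\begin{align*}
V&\ge\frac k2\ln N-\frac{n-1}{2}\ln N+\frac{n-1}{4}\ln T+\frac k4\ln\frac TN-CN\\
&=\frac{N-1}{4}\ln\frac{T}{N^2}+\frac{3k}{4}\ln N-CN.
\end{align*}
For $T<T_0$, the claim follows from $V\ge0$ after enlarging $C$.
\end{proof}

The next proof uses a known fact. If $S_1,\dots,S_G$ are independent sums of $M$ fair signs, then
\begin{equation}\label{eq:max}
\frac{\E\max_{j\le G}S_j}{\sqrt{2M\ln G}}\longrightarrow1\qquad\text{as }G\to\infty\text{ and }M/\ln G\to\infty.
\end{equation}
The upper half is the sub-Gaussian maximal inequality, and the lower half follows from \cite[Theorem 7]{op}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:short}]
Fix $\varepsilon$. Below, $o(1)$ denotes a quantity that tends to zero as $C_\varepsilon\to\infty$, uniformly over the admissible $(N,k,T)$. Since $N^2\ge C_\varepsilon\ln2$, we have $1/\ln N=o(1)$. We may assume $T\ge k$, so $\Phi_1\ge\frac k2\ln N$.

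\emph{The term $\Phi_1$.} Suppose $k\ge1$. Modify the construction by setting $u_k=1$, discarding $v$, and omitting block $k$ of Stage III. Then $w(A^{k+1})=0$. Stage II will be replaced by $M$ rounds that are independent of $u$. Take $m=\lfloor\varepsilon T/(4k)\rfloor$ and $M=T-2km\ge(1-\varepsilon/2)T$. Then $(\ln N)/m=o(1)$, so the construction is valid.

The derivations of \eqref{eq:stage1} and \eqref{eq:stage23} apply with $(u_1,\dots,u_{k-1})$ in place of $(u,v)$. They give
\[
\sum_{\text{Stages I, III}}\Delta_t\ge\frac k2\ln N+\frac{k-1}{4}\ln m-Ck\Big(1+\frac{\ln^2N}{m}\Big)\ge(1-o(1))\Phi_1-\frac14\ln T,
\]
where we used $\ln(T/k)-\ln(8/\varepsilon)\le\ln m\le\ln T$. If $k=0$, take $w=0$ and $M=T$.

\emph{The term $\Phi_2$.} Put $\nu=\lfloor\sqrt T\rfloor$ and $G=\lfloor n/\nu\rfloor$, and suppose that $G\ge1$. In the new Stage II, each $j\in A^{k+1}$ forecasts $B_{\xi_{j,t}}$, and all $\xi_{j,t}$ and $\omega_t$ are independent fair signs. Any learner has expected loss at least $1/4$ per round.

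Fix $\nu$ disjoint subsets of $A^{k+1}$, each of size $G$. From each, select the expert with the largest $S_j=\sum_t\xi_{j,t}\omega_t$, breaking ties by label. Let $p$ be uniform on the selected experts, and put $\mu=M^{-1}\E\max_{j\le G}S_j$. The products $\xi_{j,t}\omega_t$ are independent fair signs, and the selection is symmetric in $t$. For fixed $t$, the $\nu$ selected products are therefore independent signs of mean $\mu$. It follows that $\E\ell_t(p)\le\frac14((1-\mu)^2+1/\nu)$, so the expected regret against $p$ in this stage is at least
\begin{equation}\label{eq:sparse}
\frac M4\Big(2\mu-\mu^2-\frac1\nu\Big).
\end{equation}
The vector $w+\kappa p$ has the same masked mixture as $p$ in Stage II. In Stages I and III, its masked mixture tends to that of $w$ as $\kappa\downarrow0$. Hence the two lower bounds add.

Write $\Lambda=\ln(N/\sqrt T)$, so that $\Phi_2=\sqrt{T\Lambda/2}$. Let $G_0$ be a large integer depending only on $\varepsilon$, and choose $C_\varepsilon$ afterwards. There are three cases.
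\begin{itemize}
\item If $k\le N/2$ and $G\ge G_0$, then $\ln G\ge\Lambda-\ln4$ and $M/\ln G\ge C_\varepsilon/2$. By \eqref{eq:max}, the quantity \eqref{eq:sparse} is at least
$(1-\varepsilon/2)\sqrt{(M/2)\ln G}-\sqrt T\ge(1-\varepsilon)\Phi_2-2\sqrt T$.
\item If $k\le N/2$ and $G<G_0$, then $N\le2G_0\sqrt T$. Hence $\Phi_2\le\sqrt{T\ln(2G_0)}$.
\item If $k>N/2$, then $\Phi_2\le N\le2k=o(1)\Phi_1$.
\end{itemize}
In the last two cases, we replace Stage II by padding. In every case $V\ge(1-\varepsilon)\Phi-C_\varepsilon\sqrt T$ once $C_\varepsilon$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Draw the $\omega_t$ as fair signs, and play phases $i=0,\dots,k$, stopping or padding at time $T$. Phase $i$ has $N-i$ available experts and $\lfloor\log_2(N-i)\rfloor$ rounds. The experts forecast $B_{\pm1}$ so that every sign pattern of that length occurs. Some expert then has zero loss in the phase, and we remove it before the next phase.

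Give the $i$th such expert weight $\kappa^i$, and let $\kappa\downarrow0$. The loss of this vector tends to zero, while the learner expects to lose at least $1/4$ in each round of the phases. Their total length is at least $\frac12\sum_{i=0}^k\log_2(N-i)\ge\frac{k+1}{2N}\log_2N!\ge\frac{k+1}{4}\log_2N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Given $w$ and $\cG_t$, the indicator $\1\{z\ge y_t\}$ has mean $(1+f_t)/2$ for $z\in[0,1)$. Put $\bar f_t=\E[f_t\mid\cG_t]$. Since $\hat F_t$ is determined by $\cG_t$,
\[
\Delta_t=\E\int_0^1\Big(\hat F_t(z)-\frac{1+f_t}{2}\Big)^2dz\ \ge\ \frac14\E(f_t-\bar f_t)^2.
\]
Let $\phi(x)$ be the relative entropy of a sign of mean $x$ with respect to a fair sign. Then $I_t=\E[\phi(f_t)-\phi(\bar f_t)]$ and $\phi''(x)=1/(1-x^2)$. Taylor's theorem gives $(1-\alpha_t^2)I_t\le\frac12\E(f_t-\bar f_t)^2$, which proves the first claim. The second follows from $0\le\phi(x)\le x^2$.
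\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramp}]
Number the rounds $1,\dots,m$, and put $J_s=\sum_{r\le s}I_r$. By Lemma~\ref{lem:info} and the choice $\alpha_r^2=r/(m+1)$,
\begin{equation}\label{eq:abel}
2\sum_{r=1}^m\Delta_r\ge\sum_{r=1}^m\frac{m+1-r}{m+1}I_r=\frac{1}{m+1}\sum_{s=0}^mJ_s.
\end{equation}
Given $\cG$, the ramp depends on $w$ only through $q$. Hence $J_s=h(q\mid\cG)-h(q\mid\cG,\text{rounds }1,\dots,s)$.

For $s\ge1$ let $P_s=\sum_{r\le s}\alpha_r^2$, which is at least $s^2/(2m)$. Writing $\xi_{j,r}$ for the sign of group $j$, define $\hat q_j=P_s^{-1}\sum_{r\le s}\alpha_r\xi_{j,r}\omega_r$. Given $w$ and $\cG$, the signs $\xi_{j,r}\omega_r$ are independent over $r$ and have means $\alpha_rq_j$. Thus $\E(\hat q_j-q_j)^2\le1/P_s$. The Gaussian has the largest entropy for a given second moment, so
\[
J_s\ge h(q\mid\cG)+\frac d2\ln\frac{s^2}{4\pi em}\qquad(1\le s\le m).
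\]
Also $J_0=0\ge h(q\mid\cG)$, because $q\in[0,1]^d$. Since $m!\ge(m/e)^m$, the right side of \eqref{eq:abel} is at least
\[
h(q\mid\cG)+\frac d2\cdot\frac{m}{m+1}\big(\ln m-2-\ln(4\pi e)\big)\ge h(q\mid\cG)+\frac d2(\ln m-6).\qedhere
\]
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}

Again we prove the theorems first and the lemmas afterwards. The prior is symmetric, so we may relabel the experts so that $w$ is \emph{sorted}, meaning $w_1\ge\dots\ge w_N$. At most $k$ experts are missing, so every sorted vector satisfies
\begin{equation}\label{eq:mass}
w(A_t)\ge W_{k+1}\qquad\text{for all }t.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:long}]
Apply Lemma~\ref{lem:oracle} to each positive $w$, with $n=N-k$. Since $x\ln(N/x)\le N$ for $x>0$, the regret is at most
\[
\frac k4\ln(NT)+\frac{n-1}{4}\ln\frac{T}{N^2}+CN=\frac{N-1}{4}\ln\frac{T}{N^2}+\frac{3k}{4}\ln N+CN.\qedhere
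\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:short}]
Let $w$ be positive and sorted, with $W_{k+1}=1$. Put $\Lambda=\ln(N/\sqrt T)\ge0$ and $\lambda=\sqrt{T/(2+2\Lambda)}$. Draw independent Poisson variables $c_j$ with means $\lambda w_j$.

Fix $t$. By \eqref{eq:mass}, $R=c(A_t)$ is Poisson with mean at least $\lambda$. Given $R\ge1$, the CDF $F_t^{(c)}$ is an average of $R$ independent expert CDFs, each with mean $F_t^{(w)}$. Its expected loss therefore exceeds $\ell_t(w)$ by at most $1/(4R)$. If $R=0$, we bound the excess loss by $1$. In both cases the excess is at most
\[
\frac{1}{4(R+1)}+\frac{2}{(R+1)(R+2)},\qquad\text{whose mean is at most}\quad\frac1{4\lambda}+\frac{2}{\lambda^2}.
\]

Add $\kappa>0$ to $c_1,\dots,c_{k+1}$. The result has $k+n$ positive entries, where $n\ge1$ and $\E n\le1+\lambda$. Moreover,
\[
\frac{n-1}{4}\ln_+\frac T{n^2}+\frac n2\ln\frac Nn\le\frac{n\Lambda}{2}+n\ln_+\frac{\sqrt T}{n}\le\frac{n\Lambda}{2}+\sqrt T.
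\]
Apply Lemma~\ref{lem:oracle} to this vector, let $\kappa\downarrow0$, and take expectations. Since $2T/\lambda^2=4+4\Lambda$ and $\Lambda\le\ln N$,
\[
\hat L-L(w)\le\Phi_1+\frac{T}{4\lambda}+\frac{\lambda\Lambda}{2}+C(k+\sqrt T+\ln N).
\]
The two middle terms sum to at most $\sqrt{T(1+\Lambda)/2}\le\Phi_2+\sqrt T$. Finally, $k\le2\Phi_1/\ln N$ and $\ln N=\Lambda+\frac12\ln T\le\Phi_2\sqrt{2/C_\varepsilon}+\sqrt T$. Since $N^2\ge C_\varepsilon\ln2$, the claim follows for large $C_\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Fix a threshold $x\in[0,1]$. Put $f(z)=F_t^{(w+zw')}(x)$, $\delta=w'(A_t)$ and $\Gamma(z)=w(A_t)+z\delta\ge\gamma$. Then
\[
f'(z)=\frac{\sum_{j\in A_t}w'_j\big(F_{j,t}(x)-f(z)\big)}{\Gamma(z)},\qquad f''(z)=-\frac{2\delta f'(z)}{\Gamma(z)}.
\]
Thus $|f'|\le\delta/\gamma$ and $|f''|\le2\delta^2/\gamma^2$ on $[z_0,z_1]$. The second derivative of $(f(z)-\1\{x\ge y_t\})^2$ is therefore at most $6\delta^2/\gamma^2$. Expand about $\E Z$, take expectations, and integrate over $x$.
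\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $w$ be sorted. Put $\beta=\frac12\sqrt{k/T}\le\frac12$ and $\tau=\frac12\min(1/n,1/\sqrt T)$. For a given round $t$, write $i_0=\min A_t$, so that $i_0\le k+1$. Steps 1 and 2 replace $w$ by a more convenient vector, which we continue to call $w$.

\emph{Step 1: removing tiny weights.} Scale so that $W_{k+1}=1$. Independently replace each $w_j\in(0,\tau)$ by $\tau$ with probability $w_j/\tau$, and by $0$ otherwise. Since $w_{k+1}\ge1/n>\tau$, only indices $j>k+1$ are affected. Their total weight is at most $n\tau\le\frac12$, so by \eqref{eq:mass} the available weight stays at least $\frac12$.

By Lemma~\ref{lem:pert}, each replacement adds at most $3\tau^2$ to the expected loss per round. Some realisation therefore increases $L$ by at most $3n\tau^2T\le n$. Fix it and sort again. The new vector has $k+n'$ positive entries, where $1\le n'\le n$, and it has $W_{k+1}\le\frac32$. Consequently
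\[
v_j:=w_j/W_{k+1}\ge\tau/2\qquad(k<j\le k+n').
\]

\emph{Step 2: limiting the drops.} For $i\le k$ put $s_i=W_{i+1}/w_i$. Go through $i=k,k-1,\dots,1$. Whenever $s_i<\beta^2$, multiply all weights after $w_i$ by the factor that makes $s_i=\beta^2$. This preserves the order, the vector $v$, and each $s_l$ with $l>i$. At the end, $s_i\ge\beta^2$ for all $i\le k$.

Round $t$ is affected only if some $i\ge i_0$ was modified. Take the least such $i$. The ratios among $w_{i_0},\dots,w_i$ are unchanged, and $W_{i+1}\le\beta^2w_{i_0}$ both before and after the step. The old and new masked mixtures are thus each within $\beta^2$ of the mixture over $A_t\cap[i]$, uniformly in the threshold. Hence $L$ increases by at most $4\beta^2T=k$.

\emph{Step 3: the measure $Q$.} Call $i\le k$ a \emph{cut} if $s_i\le\frac14$. Define
\[
\delta_i=\frac{\beta}{2\sqrt{\min(s_i,1/4)}}\quad(i\le k),\qquad\delta_j=\frac{\tau}{4v_j}\quad(k+2\le j\le k+n').
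\]
All these numbers are at most $\frac12$. Let the $Z_i$ be independent and uniform on $[1-\delta_i,1+\delta_i]$. First, for each cut $i$ in increasing order, multiply all weights after $w_i$ by $Z_i$. The result $\tilde w$ is still sorted and has the same $v$. Second, for each $j\in[k+n']\setminus\{k+1\}$ that is not a cut, multiply $\tilde w_j$ alone by $Z_j$. Let $Q$ be the law of the final vector.

We bound the loss in round $t$ by applying Lemma~\ref{lem:pert} to one multiplication at a time. A cut $i<i_0$ has no effect. Consider a cut $i\ge i_0$, and suppose that $c$ cuts lie in $[i_0,i)$. When $i$ is processed, the current weights satisfy $W_{i+1}=s_iw_i$ and $w_i\le(3/8)^cw_{i_0}$. Taking $\gamma=w_{i_0}$, the expected loss increases by at most
\[
\delta_i^2s_i^2(3/8)^{2c}\le\tfrac1{16}\beta^2(3/8)^{2c}.
\]
Each value of $c$ occurs at most once, so all the cuts together cost at most $\beta^2$.

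For a single weight $j\in A_t$, take $\gamma=\tilde w(A_t)/2$. The cost is at most $4\delta_j^2\tilde w_j^2/\tilde w(A_t)^2$. The terms with $j\le k$ have $\delta_j=\beta$, and they sum to at most $4\beta^2$. By \eqref{eq:mass}, each remaining term is at most $4\delta_j^2v_j^2=\tau^2/4$. Therefore
\begin{equation}\label{eq:Qloss}
\E_QL\le L(w)+T\big(5\beta^2+n\tau^2/4\big)\le L(w)+2k+n.
\end{equation}

\emph{Step 4: comparing densities.} On vectors with support $[k+n']$, use the coordinates $\theta_j=\ln(w_j/w_{k+1})$ for $j\ne k+1$. Lebesgue measure in these coordinates does not depend on the reference index. A cut $i$ subtracts $\ln Z_i$ from $\theta_1,\dots,\theta_i$, and any other index $j$ adds $\ln Z_j$ to $\theta_j$. This map is triangular with diagonal entries $\pm1$. Each $\ln Z_i$ has density at most $1/\delta_i$, so $Q$ has density at most $\prod_i\delta_i^{-1}$.

Now consider the component $(k,n')$ of the prior. It is chosen with probability at least $N^{-2}$. It assigns prescribed ordered labels to the ladder, and a prescribed set of labels to the bulk, with probability at least $N^{-k}\binom N{n'}^{-1}$. In log-ratio coordinates, the normalised bulk has density $(n'-1)!$ times the product of its entries. The $k$ logarithmic gaps of the ladder are independent, each with density $\frac12e^{-x/2}$. The prior thus dominates the measure with density
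\begin{equation}\label{eq:dens}
\varpi(w)=\frac{(n'-1)!}{N^{k+2}\binom N{n'}2^k}\left(\frac{w_{(k+1)}}{w_{(1)}}\right)^{1/2}\prod_{j=k+1}^{k+n'}\frac{w_{(j)}}{\sum_{l>k}w_{(l)}},
\end{equation}
where $w_{(1)}\ge w_{(2)}\ge\cdots$ are the order statistics.

The cuts reduce $w_{(k+1)}/w_{(1)}$ by a factor of at most $2^k$, and they leave $v$ unchanged. The single multiplications change each order statistic by a factor in $[\frac12,\frac32]$. Hence $\varpi\ge e^{-C(k+n)}\varpi(w)$ on the support of $Q$. At $w$ itself,
\[
\frac{w_{k+1}}{w_1}\ge v_{k+1}\frac{W_{k+1}}{W_1}=v_{k+1}\prod_{i\le k}\frac{s_i}{1+s_i},\qquad
\delta_i\sqrt{\frac{s_i}{1+s_i}}\ge\frac{\beta}{\sqrt5}\quad(i\le k).
\]
Also $v_{k+1}\ge1/n$, and $\delta_jv_j=\tau/4$ for $j\ge k+2$. It follows that $Q\le K\pi$, where
\[
\ln K\le(k+2)\ln N+k\ln\frac1\beta+\ln\binom N{n'}+\ln\frac{\tau^{-(n'-1)}}{(n'-1)!}+C(k+n).
\]
The third term is at most $n\ln(eN/n)$. Since $1/\tau\ge n$, the fourth term is largest at $n'=n$, where it is at most $\frac{n-1}{2}\ln_+(T/n^2)+2n$. Substitute these bounds and \eqref{eq:Qloss} into \eqref{eq:pac}, and add the cost $k+n$ of Steps 1 and 2.
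\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dir}]
For $k=N-1$ and $n=1$, the preceding proof uses the prior only through \eqref{eq:dens}. In this case $\varpi(w)\le N^{-N}(w_{(N)}/w_{(1)})^{1/2}$. For normalised $w$, the Dirichlet density in log-ratio coordinates is
\[
\frac{\Gamma(1/2)}{\Gamma(1/(2N))^N}\prod_jw_j^{1/(2N)}\ge(2N)^{-N}w_{(N)}^{1/2}\ge2^{-N}N^{-1/2}\varpi(w).
\]
Here we used $\Gamma(x)\le1/x$ for $0<x\le1$, and $w_{(1)}\ge1/N$. The bound of Lemma~\ref{lem:oracle} therefore holds with an additional $O(N)$. Optimality is Theorem~\ref{thm:long} with $k=N-1$.
\end{proof}

\section{Proof of the Bounds for VT-MOS}\label{app:vtmos}

We use the stick-breaking description of the uniform prior. The ratios $\rho_i=W_{i+1}/W_i$ for $i<N$ are independent, and $\rho_i$ has density $(N-i)\rho^{N-i-1}$ on $[0,1]$. The vector $v=(w_j/W_{k+1})_{j>k}$ is uniform on its simplex and independent of $\rho_1,\dots,\rho_k$. We set $\rho_N=0$.

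\begin{proof}[Proof of Theorem~\ref{thm:vtmos}]
\emph{Lower bound.} Play phases $i=1,\dots,k+1$ of length $m=\lfloor T/(k+1)\rfloor\ge T/(2N)$, and then pad. In phase $i$, the available set is $\{i,\dots,N\}$. Expert $i$ forecasts $B_0$, the others forecast $B_1$, and the outcome is $1$. On $[0,1)$, the masked mixture equals $f=(1+\rho_i)/2$, and its loss is $f^2$. The weights $w_j=\kappa^j$ with $\kappa\downarrow0$ approach loss $1/4$ in all these rounds.

Fix a phase with $d=N-i\ge1$. (A phase with $d=0$ contributes zero.) Earlier phases involve only $\rho_1,\dots,\rho_{i-1}$. After $r$ rounds of this phase, the posterior density of $\rho=\rho_i$ is therefore proportional to
\[
\rho^{d-1}e^{-r\rho}\cdot e^{-r\rho^2/2}\1\{\rho\le1\}.
\]
Write $\E_r$ for this posterior expectation. The last two factors are nonincreasing in $\rho$. For $r\ge1$, the posterior is thus stochastically smaller than a gamma variable of shape $d$ and rate $r$. Hence
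\[
\sum_{r\ge0}\E_r\rho^2\le(d+1)+\sum_{r>d}\frac{d(d+1)}{r^2}\le2(d+1)\le4d.
\]

Put $g_r=-\frac12\ln\E_re^{-2f^2}$ and $g_r'=-\frac12\ln\E_re^{-2(1-f)^2}$. By Jensen's inequality, $\frac12(g_r+g_r')\le\frac14+\frac14\E_r\rho^2$. By \eqref{eq:agg}, the forecast equals $\frac12+\frac12(g_r-g_r')$ on $[0,1)$. Its loss is the square of this number, which is at least
\[
\frac14+\frac{g_r-g_r'}{2}\ge g_r-\frac14\E_r\rho^2.
\]
The terms $g_r$ telescope:
\[
\sum_{r=0}^{m-1}\Big(g_r-\frac14\Big)=-\frac12\ln\E_0e^{-m\rho-m\rho^2/2}\ge-\frac12\ln\frac{d!}{m^d}\ge\frac d2\ln\frac mN.
\]
The phase thus contributes at least $\frac d2\ln(m/N)-d$ to the regret. Summing over the phases gives at least $\frac D2\ln\frac{T}{2e^2N^2}$, and $2e^2<15$.

\emph{Upper bound.} Let $w^*$ be positive and sorted, with coordinates $\rho_i^*$ and $v^*$. Put $\tau=1/(2N^2T)$. Let $U$ be the set of vectors for which each of $\rho_i$ and $1-\rho_i$ ($i\le k$), and each $v_j$, is at least $1-\tau$ times its value at $w^*$. Each $\rho_i$ then ranges over an interval of length $\tau$, which has probability at least $\tau^{N-i}$. The vector $v$ ranges over a copy of its simplex scaled by $\tau$, which has probability $\tau^{N-k-1}$. Hence $\pi(U)\ge\tau^D$.

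Fix $w\in U$ and a round $t$, and put $i_0=\min A_t\le k+1$. For $j\ge i_0$ let $p_j=w_j/W_{i_0}$, and define $p^*$ in the same way. Each $p_j$ is a product of at most $N$ of the quantities constrained in $U$. Therefore $p=(1-N\tau)p^*+N\tau p'$ for some probability vector $p'$.

Since $w^*$ is sorted, $p^*(A_t)\ge p^*_{i_0}\ge1/N$. After masking, $p'$ thus carries a share of at most $2N^2\tau=1/T$. It follows that $|F_t^{(w)}-F_t^{(w^*)}|\le1/T$ at every threshold, so $L(w)\le L(w^*)+2$. Apply \eqref{eq:pac} with $Q=\pi(\cdot\mid U)$ and $K=\tau^{-D}$, and take the infimum over $w^*$.
\end{proof}

\end{document}
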